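\documentclass[times,final]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{frontmatter}

\title{An Explicit Kernel Feature Map of Nearly Minimal Dimension, Exact on the Training Data and Accurate Everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Every kernel function has an explicit finite-dimensional feature map that is exact when one of the two inputs is a training point. That map gives no guarantee for two test points, or for functions outside the span of the training data. In this paper, we keep its exactness and add both guarantees, for every bounded kernel on an arbitrary input space. If any feature map can represent the unit ball of the kernel's function space to uniform accuracy $\varepsilon$ with $n$ additional features, then our explicit map does so to accuracy $O(\varepsilon)$ with $O(n\log^2 n)$ additional features. With $O(n\log^4 n)$ additional features, it also reproduces all kernel values to within $O(\varepsilon)$. The same bounds hold when $n$ is the number of bits in an arbitrary encoding of the ball. No decay assumption is made, and the number of data points does not enter. The proof rests on a mean-width estimate of Milman--Szarek type with a single logarithm, which we show to be optimal.
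\end{abstract}

\end{frontmatter}

\section{Introduction}

Kernel methods run linear algorithms on data that have been mapped to a Hilbert space. A kernel function $k:X\times X\to\R$ determines a reproducing kernel Hilbert space $H$ and a mapping $\psi(x)=k(\cdot,x)$ such that
\begin{equation}
k(x,z)=\langle\psi(x),\psi(z)\rangle,\qquad f(x)=\langle f,\psi(x)\rangle\quad(f\in H).
\end{equation}
A finite-dimensional substitute for $\psi$ should imitate both identities. The first describes the geometry of the data, and the second allows learning in the primal form.

Ghiasi-Shirazi and Qaraei \cite{GQ} showed that, for training data $x_1,\dots,x_N$ with invertible kernel matrix $K$, the mapping
\begin{equation}\label{eq:old}
z\mapsto K^{-1/2}k_z,\qquad k_z=[k(x_1,z),\dots,k(x_N,z)]^T,
\end{equation}
reproduces $k(x_i,z)$ for every $i$ and every $z$. The formula is also known as the kernel PCA map \cite{Sch} and underlies the Nystr\"om method \cite{WS}. It discards everything orthogonal to the training data, so two distant test points may receive the same features. We ask how few features must be added to recover the discarded part to a prescribed accuracy.

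One approach is to add landmark points to (\ref{eq:old}). Improving on \cite{NPU}, Neumayer and Ullrich \cite{NU} proved that $m$ landmarks come within the sharp factor $(m+1)/(m-n+1)$ of the best orthogonal projection of rank $n$; see \cite{GT,Sk} for related entrywise bounds. Projections, however, can need exponentially more features than general mappings. For the Kronecker kernel on $P$ points, fewer than $P$ landmarks leave an error of $1$, while $O(\varepsilon^{-2}\log P)$ random features give error $\varepsilon$.

A second approach is dimension reduction. For $P$ points, the optimal worst-case dimension is of order $\min\{P,\varepsilon^{-2}\log(2+\varepsilon^2P)\}$ \cite{AK,Jain}. Moreover, $O(\varepsilon^{-2}\log P)$ dimensions suffice for the inner products of these points with all other vectors \cite{NN}. These bounds do not adapt to the kernel, and they too can be exponentially wasteful. For the Gaussian kernel on an interval, Taylor expansion needs only $O(\log(1/\varepsilon))$ features.

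In this article, we give one explicit mapping that retains the exactness of (\ref{eq:old}) and is nearly minimal for each kernel, each training set, and each accuracy. It competes with all feature maps, including nonlinear maps with unbounded features, and with arbitrary binary encodings. The price is a constant factor in the accuracy and a polylogarithmic factor in the optimal number of additional features.

The closest mathematical work is that of Milman and Szarek \cite{MS}. They considered a polytope in a ball of radius $R$ that has at most $2^h$ vertices and can be covered by $2^h$ unit balls. They bounded the Gaussian width of its intersection with the unit ball by $O(\sqrt h\log^3R)$, and conjectured that no logarithm is needed. We obtain $O(\sqrt h\log R)$ and show that this order is attained. We also prove the bound when the covering hypothesis is replaced by a hypothesis on dimension. Comparisons between widths and entropy numbers under regular decay assumptions appear in \cite{CKP,St}. Our comparison uses information at a single accuracy.

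Section 2 presents the mapping and the main theorem. Section 3 makes the errors purely additive and shows how to compress the training features themselves. Section 4 shows that the squared logarithm is necessary for the construction. The classical facts (F1)--(F5) that we use are stated in Appendix A.

\section{The proposed feature mapping and its dimension}

Throughout, $k(x,x)\le1$ for all $x$, and $c,C,C_0,C_1$ are positive universal constants. We allow $N=0$ and a singular $K$, and write $r=\operatorname{rank}K$. Let $H_0$ be the space of functions in $H$ that vanish on the training data, and let $B_0$ be its unit ball.

We call a mapping $\chi:X\to\R^D$ \emph{$\varepsilon$-faithful} if, for every $f\in H$, there is $\theta\in\R^D$ with
\begin{equation}\label{eq:faithful}
\langle\theta,\chi(x_i)\rangle=f(x_i)\ \ (i\le N),\qquad
\sup_{x\in X}|\langle\theta,\chi(x)\rangle-f(x)|\le\varepsilon\|f\|.
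\end{equation}
We use two benchmarks, either of which may be infinite:
\begin{itemize}
\item $r+n(\varepsilon)$ is the least dimension of an $\varepsilon$-faithful mapping;
\item $2^{b(\varepsilon)}$ is the least number of balls of radius $\varepsilon$, in the supremum norm on $X$, that cover $B_0$.
\end{itemize}
By (\ref{eq:faithful}), the linear map $\theta\mapsto(\langle\theta,\chi(x_i)\rangle)_i$ has rank at least $r$. Its null space has dimension at most $D-r$ and contains the weights of all $f\in H_0$. Hence, when $n(\varepsilon)$ is finite, there is a space $W$ of functions on $X$ such that
\begin{equation}\label{eq:W}
\dim W\le n(\varepsilon),\qquad\text{every }f\in B_0\text{ has some }\omega\in W\text{ with }\|f-\omega\|_\infty\le\varepsilon.
\end{equation}

\subsection{The mapping}

Fix $0<\varepsilon\le1$, $0\le\delta\le1/2$, and a positive integer $h\ge\min\{n(\varepsilon),b(\varepsilon)\}$. Put $\ell=\log(h+2)$. The construction has three steps.

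\emph{Landmarks.} Let $a(x)$ be the projection of $\psi(x)$ onto $H_0$. Choose $u_1,\dots,u_h\in X$ so that the Gram determinant of the $a(u_i)$ is positive and no exchange of one point multiplies it by more than $4$. Repeated exchanges reach such a choice, since the determinant is at most $1$. If all these determinants vanish, choose the $u_i$ so that the $a(u_i)$ span $a(X)$.

Let $S$ consist of the training data and the landmarks. Let $U\Lambda U^T$ be the eigendecomposition of its kernel matrix, with zero eigenvalues omitted, and set
\begin{equation}
\phi_S(z)=\Lambda^{-1/2}U^T[k(s,z)]_{s\in S}.
\end{equation}
These are orthonormal coordinates of the projection of $\psi(z)$ onto the span of $\psi(S)$. Denote the remaining component by $q(z)\in H_0$. Its inner products are
\begin{equation}
k'(x,z)=\langle q(x),q(z)\rangle=k(x,z)-\langle\phi_S(x),\phi_S(z)\rangle.
\end{equation}

\emph{Centers.} Choose a maximal family $z_1,\dots,z_M\in X$ such that the vectors $0,q(z_1),\dots,q(z_M)$ are more than $C_0\varepsilon$ apart. We prove below that $M$ is finite. Let $j(z)\in\{0,\dots,M\}$ index the one nearest to $q(z)$, with index $0$ for the zero vector.

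\emph{Projection.} Let $K'=[k'(z_i,z_j)]$, and let $G$ be an $m\times M$ matrix with independent $N(0,1/m)$ entries. With $e_j$ the coordinate vectors and $e_0=0$, define
\begin{equation}\label{eq:phi}
\phi(z)=\begin{bmatrix}\phi_S(z)\\ G\,(K')^{1/2}e_{j(z)}\end{bmatrix}.
\end{equation}
For $\delta>0$, take $m=\lceil C_1h(\ell^2+\delta^{-2}\ell)\rceil$. For $\delta=0$, replace $G$ by the matrix $\widetilde G$ of Section 3. If $M=0$, the second block is omitted.

\begin{theorem}\label{thm:main}
The dimension $D$ of the mapping (\ref{eq:phi}) satisfies
\begin{equation}
D\le r+Ch(\ell^2+\delta^{-2}\ell)\ \text{ if }\delta>0,\qquad D\le r+Ch\ell^4\ \text{ if }\delta=0.
\end{equation}
With probability at least $0.9$, all of the following hold.
\begin{enumerate}
\item[(i)] $\langle\phi(x_i),\phi(z)\rangle=k(x_i,z)$ for every training point $x_i$ and every $z\in X$.
\item[(ii)] $|\langle\phi(x),\phi(z)\rangle-k(x,z)|\le C(\delta+\varepsilon)$ for all $x,z\in X$.
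\item[(iii)] For every finitely supported $\lambda:X\to\R$, with $v=\sum_x\lambda_x\psi(x)$,
\[
\Big|\,\Big\|\sum_x\lambda_x\phi(x)\Big\|-\|v\|\,\Big|\le\delta\|v\|+C\varepsilon\|\lambda\|_1.
\]
\item[(iv)] $\phi$ is $C\varepsilon$-faithful, with weights satisfying $\|\theta\|\le\|f\|/(1-\delta)$.
\end{enumerate}
\end{theorem}

Part (i) is the conclusion of \cite{GQ}. Part (iii) covers distances between test points and between kernel means of test samples. The proof needs two lemmas.

\subsection{The size of the residuals}

The first lemma is a form of the maximum-volume argument \cite{GT,NU}.

\begin{lemma}\label{lem:radius}
For every $x\in X$, we have $\|q(x)\|\le2(h+1)\varepsilon$.
\end{lemma}

\begin{proof}
Suppose that $\rho=\|q(x)\|>2(h+1)\varepsilon$. The vectors $a(u_1),\dots,a(u_h)$ then span a parallelepiped of some volume $V>0$. Adding $a(x)$ gives volume $\rho V$, and any $h$ of these $h+1$ vectors have volume at most $2V$. Thus each vector is at distance at least $\rho/2$ from the span of the others.

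It follows that there are $f_0,\dots,f_h\in B_0$, each equal to $\rho/2$ at its own point among $x,u_1,\dots,u_h$ and zero at the others. The $2^{h+1}$ functions $(h+1)^{-1}\sum_i\pm f_i$ lie in $B_0$. They realize all sign patterns on these points, with absolute values greater than $\varepsilon$.

No ball of radius $\varepsilon$ contains two of these functions, so $b(\varepsilon)\ge h+1$. Any space $W$ as in (\ref{eq:W}) also realizes all sign patterns. No nonzero vector in $\R^{h+1}$ is then orthogonal to its restriction to these points, so $n(\varepsilon)\ge h+1$. This contradicts the choice of $h$.
\end{proof}

\subsection{The convex hull of the residuals}

For a bounded subset $\cD$ of a Euclidean space, write $w(\cD)=\E\sup_{d\in\cD}|\langle g,d\rangle|$, where $g$ is a standard Gaussian vector. Let $B_1$ be the unit ball of $\ell_1^M$.

The next lemma is the main step. Its proof combines Maurey's sampling argument with dyadic summation of midpoint errors, a device familiar from the theory of quasi-linear maps \cite{Kal}.

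\begin{lemma}\label{lem:hull}
Let $\eta>0$, $R\ge1$, and $L=\log(R+2)$. Let $a_1,\dots,a_M$ have norm at most $R\eta$, and put $T\lambda=\sum_j\lambda_ja_j$ and $\cC=T(B_1)$. Assume that one of the following holds for a positive integer $h$:
\begin{enumerate}
\item[(A)] there is a linear map $\Phi:\R^M\to\R^h$ such that $\|T\lambda\|\le\eta\|\lambda\|_1$ whenever $\Phi\lambda=0$;
\item[(B)] $\cC$ can be covered by $2^h$ Euclidean balls of radius $\eta$.
\end{enumerate}
Then $\cC\subset\cN+\cD$ for sets $\cN,\cD$ with
\[
\log|\cN|\le ChL,\qquad \sup_{d\in\cD}\|d\|\le4\eta,\qquad
w(\cD)\le C\eta\big(L\sqrt h+\sqrt{\log2M}\big).
\]
\end{lemma}

\begin{proof}
We may assume $\eta=1$. We first construct two maps $\pi$ and $y$ on $B_1$ such that the range $\cN$ of $y$ has $\log|\cN|\le ChL$,
\begin{equation}\label{eq:pi}
\|\pi(\lambda)-T\lambda\|\le3,\qquad \pi(\lambda)-y(\lambda)\in R^{-1}\cC,
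\end{equation}
and the set of midpoint errors
\[
\Delta=\Big\{\frac{\pi(\lambda)+\pi(\lambda')}2-\pi\Big(\frac{\lambda+\lambda'}2\Big):\lambda,\lambda'\in B_1\Big\}
\]
satisfies $w(\Delta)\le C\sqrt h$.

Under (B), let $\pi(\lambda)=y(\lambda)$ be the center of a covering ball that contains $T\lambda$. Then $\Delta$ consists of at most $2^{3h}$ vectors of norm at most $2$, and (F1) gives the bound.

Under (A), the set $\Phi(B_1)$ is the unit ball of a normed space of dimension at most $h$. A volume comparison gives $\Omega\subset B_1$ with $|\Omega|\le5^h$ and $\Phi(B_1)\subset\Phi(\Omega)+\frac12\Phi(B_1)$. Iterating this inclusion, fix for each $\lambda\in B_1$ an expansion
\[
\sigma(\lambda)=\sum_{i\ge0}2^{-i}\nu_i,\qquad \nu_i\in\Omega,\qquad \Phi\sigma(\lambda)=\Phi\lambda.
\]
Set $\pi=T\sigma$, and let $y(\lambda)$ be the image under $T$ of the first $\lceil\log_2R\rceil+1$ terms. This gives the bound on $|\cN|$. The omitted terms have $\ell_1$ norm at most $1/R$, and $\sigma(\lambda)-\lambda$ is an element of $\ker\Phi$ of $\ell_1$ norm at most $3$. Hence (\ref{eq:pi}) holds.

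Each element of $\Delta$ has the form $T\kappa$, where
\[
\kappa=\frac{\sigma(\lambda)+\sigma(\lambda')}2-\sigma\Big(\frac{\lambda+\lambda'}2\Big)\in\ker\Phi.
\]
Suppose that the three expansions defining $\kappa$ agree in their first $j$ terms with those defining $\kappa'$. Then $\|\kappa-\kappa'\|_1\le2^{3-j}$. Since $\kappa-\kappa'\in\ker\Phi$, we also have $\|T\kappa-T\kappa'\|\le2^{3-j}$, with no factor $R$. Thus $\Delta$ is a union of at most $5^{3hj}$ sets of diameter at most $2^{3-j}$. As $0\in\Delta$, (F2) yields $w(\Delta)\le C\sum_j2^{-j}\sqrt{hj}\le C\sqrt h$.

In both cases, put $\cD=\{T\lambda-y(\lambda):\lambda\in B_1\}$. By (\ref{eq:pi}), its elements have norm at most $4$. It remains to bound $w(\cD)$.

Fix $\lambda\in B_1$ and write it as the expectation of a random vertex of $B_1$. Let $\hat\lambda$ be the mean of $2^J$ independent copies of this vertex, where $J=\lceil2\log_2R\rceil$. Then $\E\hat\lambda=\lambda$ and $\E\|T\hat\lambda-T\lambda\|^2\le R^22^{-J}\le1$. Consequently,
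\begin{equation}\label{eq:sample}
T\lambda-y(\lambda)=\E[T\hat\lambda-y(\hat\lambda)]+\E[y(\hat\lambda)-y(\lambda)],
\qquad \E\|y(\hat\lambda)-y(\lambda)\|\le9.
\end{equation}

Place the sampled vertices at the leaves of a complete binary tree, and label each node by the mean of the leaves below it. Let $p_j$ be the average of $\pi$ over the labels at depth $j$. Then $p_0=\pi(\hat\lambda)$, so
\begin{equation}\label{eq:telescope}
T\hat\lambda-y(\hat\lambda)=(T\hat\lambda-p_J)+\sum_{j=0}^{J-1}(p_{j+1}-p_j)+\big(\pi(\hat\lambda)-y(\hat\lambda)\big).
\end{equation}
The first term is an average of elements of $\mathcal V=\{Te-\pi(e):e=\pm e_1,\dots,\pm e_M\}$. Each $p_{j+1}-p_j$ is an average of elements of $\Delta$. The last term lies in $R^{-1}\cC$.

Let $\mathcal U$ consist of $0$ and the normalized nonzero differences of elements of $\cN$. Take inner products with a fixed $g$ in (\ref{eq:sample}) and (\ref{eq:telescope}), bound each term by the supremum over the corresponding set, and then average over $g$. This gives
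\[
w(\cD)\le w(\mathcal V)+Jw(\Delta)+w(R^{-1}\cC)+9w(\mathcal U).
\]
By (F1), the right side is at most $C(\sqrt{\log2M}+J\sqrt h+\sqrt{hL})$. Since $J\le CL$, the lemma follows.
\end{proof}

If $y+d\in\cC$ has norm at most $\eta$, then $\|y\|\le5\eta$. Therefore, for $M\le2^h$, the lemma and (F1) give the estimate announced in the introduction:
\begin{equation}\label{eq:MS}
w(\{v\in\cC:\|v\|\le\eta\})\le C\eta\sqrt h\,\log(R+2).
\end{equation}

\subsection{Proof of the theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\alpha,\beta$ be the constants in (F5). Put $\eta=2\alpha\varepsilon$ and $C_0=16\alpha$. Take any finite family of residuals $a_j=q(z_j)$. By Lemma \ref{lem:radius}, their norms are at most $(h+1)\eta$. We check that Lemma \ref{lem:hull} applies, with $R=h+1$ and with $\lceil\beta h\rceil$ in place of $h$.

Suppose that $n(\varepsilon)\le h$. Let $\Phi\lambda$ list the sums $\sum_j\lambda_j\omega(z_j)$ as $\omega$ runs over a basis of the space $W$ in (\ref{eq:W}). If $\Phi\lambda=0$ and $T\lambda\neq0$, then $f=T\lambda/\|T\lambda\|$ lies in $B_0$ and is orthogonal to $\psi(S)$. With $\omega\in W$ approximating $f$, we get
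\[
\|T\lambda\|=\sum_j\lambda_jf(z_j)=\sum_j\lambda_j(f-\omega)(z_j)\le\varepsilon\|\lambda\|_1.
\]
Thus (A) holds.

Suppose instead that $b(\varepsilon)\le h$. Work in the span of the $a_j$, with unit ball $B\subset B_0$. In this space the polar $\cC^\circ$ is the unit ball of the norm $\max_j|f(z_j)|$. Hence $B$ is covered by $2^h$ translates of $2\varepsilon\cC^\circ$. Applying (F5) to $\cC/\eta$ gives (B).

A translate of $\cD$ has diameter at most $8\eta=C_0\varepsilon$. Every family of residuals with larger mutual distances therefore has at most $e^{Ch\ell}$ members. In particular, the selection of centers terminates, with $\log2M\le Ch\ell$ if $M\ge1$. From now on, $\cC$ is the symmetric convex hull of the residuals of the centers, and we identify $q(z_j)$ isometrically with $(K')^{1/2}e_j$. If $M=0$, we take $\cC=\{0\}$. We have obtained
\begin{equation}\label{eq:split}
\cC\subset\cN+\cD,\quad \log|\cN|\le Ch\ell,\quad \sup_{d\in\cD}\|d\|\le4\eta,\quad w(\cD)\le C\eta\ell\sqrt h.
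\end{equation}

We claim that, with probability at least $0.9$,
\begin{equation}\label{eq:iso}
\big|\|Gv\|-\|v\|\big|\le\delta\|v\|+C\varepsilon\qquad\text{for all }v\in\cC.
\end{equation}
For $\delta=0$, this and the dimension bound are proved in Section 3. Let $\delta>0$. By (F3) and a union bound, $|\|Gy\|-\|y\||\le\delta\|y\|$ on $\cN$ with probability at least $0.95$. By (F3) and Markov's inequality, with probability at least $0.95$,
\[
\sup_{d\in\cD}\|Gd\|\le4\eta+Cw(\cD)/\sqrt m\le C\varepsilon.
\]
Writing $v=y+d$ gives (\ref{eq:iso}). The dimension of $\phi$ is at most $r+h+m$, as required.

We now derive the four statements. A training point has $q(x_i)=0$, so its second block vanishes. Also, $\psi(x_i)$ lies in the span of $\psi(S)$. This proves (i), for every $G$.

For (iii), put $v'=\sum_x\lambda_xq(x)$, and let $v''$ be the same sum with each $q(x)$ replaced by its nearest center vector. Then $v''\in\|\lambda\|_1\cC$ and $\|v'-v''\|\le C_0\varepsilon\|\lambda\|_1$. The first block preserves the norm of $v-v'$, which is orthogonal to $v'$. The left side of (iii) is therefore at most $|\|Gv''\|-\|v'\||$, and (\ref{eq:iso}) gives the bound. Part (ii) follows by applying (iii) to $\psi(x)\pm\psi(z)$ and using polarization.

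For (iv), we use the minimax argument from terminal embeddings \cite{MMMR,NN}. Write $f=f_1+f_2$, with $f_1$ in the span of $\psi(S)$ and $f_2$ orthogonal to it. The first block represents $f_1$ exactly, with a weight of norm $\|f_1\|$. For $t=\|f_2\|/(1-\delta)$, (\ref{eq:iso}) gives
\[
\min_{\|\theta_2\|\le t}\max_{v\in\cC}\big(\langle f_2,v\rangle-\langle\theta_2,Gv\rangle\big)
=\max_{v\in\cC}\big(\langle f_2,v\rangle-t\|Gv\|\big)\le C\varepsilon t.
\]
Since $\cC$ is symmetric, a minimizer $\theta_2$ represents $f_2$ at all centers to within $C\varepsilon\|f_2\|$. Passing from a point to its center adds at most $C_0\varepsilon\|f_2\|$. At training points, both $f_2$ and the second block vanish. The combined weight has norm at most $\|f\|/(1-\delta)$, which proves (iv).
\end{proof}

\section{Purely additive accuracy and compression of the training features}

\subsection{Removing the relative error}

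The term $\delta\|v\|$ in (\ref{eq:iso}) disappears if one further subspace is stored exactly. We find this subspace by convex minimization, and analyze it with Pisier's method for extracting the linear part of a Gaussian function \cite{Pis}.

Rescale so that $\eta=1$, and put $\gamma=\ell/\sqrt h$. Let $Q$ minimize
\begin{equation}\label{eq:program}
w(Q\cC)+\gamma\tr(I-Q)
\end{equation}
over symmetric matrices with $0\preceq Q\preceq I$. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $Q$ with eigenvalue below $1/2$.

\begin{lemma}\label{lem:global}
We have $\operatorname{rank}\Pi\le Ch\ell$ and $w((I-\Pi)\cC)\le C\ell^2\sqrt h$.
\end{lemma}

\begin{proof}
We have $\operatorname{rank}\Pi\le2\tr(I-Q)$. Also, $I-\Pi=Q'Q$ with $\|Q'\|\le2$, so (F1) gives $w((I-\Pi)\cC)\le2w(Q\cC)$. It is therefore enough to bound the minimum of (\ref{eq:program}) by $C\ell^2\sqrt h$.

For a measurable $\xi:\R^M\to\cC$, put $A_\xi=\E[\xi(g)g^T]$. These matrices form a bounded convex set, and $w(Q\cC)=\sup_\xi\tr(QA_\xi)$. By the minimax theorem, it suffices to bound
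\begin{equation}\label{eq:inner}
\min_Q\big(\tr(QA_\xi)+\gamma\tr(I-Q)\big)
\end{equation}
for each fixed $\xi$.

Let $A_\xi=\sum_is_iu_iv_i^T$ be a singular value decomposition, and put $\tau=\sum_i\min(s_i,\gamma)$. Choosing $Q=I-\sum_{s_i>\gamma}u_iu_i^T$ shows that (\ref{eq:inner}) is at most $\tau$. The contraction $\Theta=\sum_{s_i>0}\min(1,\gamma/s_i)v_iu_i^T$ satisfies
\[
\tr(\Theta A_\xi)=\tau,\qquad \|\Theta A_\xi\|_F^2\le\gamma\tau.
\]

Expand $\xi=\sum_{j\ge0}\xi_j$ by Hermite degree, so that $\xi_1(g)=A_\xi g$. For $|t|\le1$, the function
\[
U_t\xi(g)=\E_{g'}\,\xi\big(tg+\sqrt{1-t^2}\,g'\big)=\sum_jt^j\xi_j(g)
\]
takes values in $\cC$. Let $J=\lceil\log_2(h+1)\rceil$. Bernstein's inequality gives $|p'(0)|\le2J\max_{|t|\le1/2}|p(t)|$ for polynomials of degree at most $J$. By the Hahn--Banach theorem, there is a signed measure $\nu$ on $[-1/2,1/2]$, of total variation at most $1$, with $\int p\,d\nu=p'(0)/(2J)$ for these polynomials.

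The function $\zeta=\int U_t\xi\,d\nu(t)$ also takes values in $\cC$. It equals $A_\xi g/(2J)$ plus terms of degree greater than $J$, whose total $L_2$ norm is at most $2^{-J}(h+1)\le1$. Hence
\[
\E\langle g,\Theta\zeta\rangle=\frac{\tau}{2J},\qquad
(\E\|\Theta\zeta\|^2)^{1/2}\le\frac{\sqrt{\gamma\tau}}{2J}+1.
\]

Let $\Gamma$ be the maximum of $|\langle g,\Theta y\rangle|/\|\Theta y\|$ over $y\in\cN$ with $\Theta y\ne0$, or $0$ if there is no such $y$. By (F1), $\E\Gamma^2\le Ch\ell$. Splitting $\zeta$ according to (\ref{eq:split}) gives, pointwise,
\[
\langle g,\Theta\zeta\rangle\le\Gamma\,(\|\Theta\zeta\|+4)+\sup_{d\in\cD}|\langle g,\Theta d\rangle|.
\]
Taking expectations and using the Cauchy--Schwarz inequality, we obtain
\[
\frac{\tau}{2J}\le C\sqrt{h\ell}\Big(\frac{\sqrt{\gamma\tau}}{2J}+5\Big)+C\ell\sqrt h.
\]
Since $J\le C\ell$ and $h\ell\gamma=\ell^2\sqrt h$, this implies $\tau\le C\ell^2\sqrt h$.
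\end{proof}

Now take $m=\lceil h\ell^4\rceil$ and define
\[
\widetilde Gv=\begin{bmatrix}\Pi v\\ G(I-\Pi)v\end{bmatrix},
\]
where $\Pi v$ is written in an orthonormal basis of the range of $\Pi$. In the original scale, (F3) and Lemma \ref{lem:global} give
\[
\E\sup_{v\in\cC}\big|\|\widetilde Gv\|-\|v\|\big|\le Cw((I-\Pi)\cC)/\sqrt m\le C\varepsilon.
\]
Markov's inequality proves (\ref{eq:iso}) for $\widetilde G$ with $\delta=0$. As $\widetilde G$ has at most $Ch\ell^4$ rows, the proof of Theorem \ref{thm:main} is complete.

\subsection{Compressing the training features}

Exactness forces dimension at least $r$. When a small error is acceptable, Theorem \ref{thm:main} can also replace the training block. Let $n_K(\varepsilon)$ be the least dimension of a subspace of $\R^N$ that comes within $\varepsilon$, in the maximum norm, of every $K^{1/2}y$ with $\|y\|\le1$.

\begin{corollary}
Let $h=\max\{1,n_K(\varepsilon)\}$. There is a mapping $\phi$ of dimension at most $Ch\log^4(h+2)$, computed from $K$ and $k_z$ alone, such that $|\langle\phi(x_i),\phi(z)\rangle-k(x_i,z)|\le C\varepsilon$ for all $i$ and $z$. Conversely, suppose that a rule computed from $K$ and $k_z$ has error at most $\varepsilon$ for all kernels bounded by $1$ with training matrix $K$. Then its dimension is at least $n_K(\varepsilon)$.
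\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $\delta=0$ to the input space $\{x_1,\dots,x_N\}$, with no point designated as exact. The unit ball of its function space is $\{K^{1/2}y:\|y\|\le1\}$, and it contains every $k_z$. If $k_z$ is a column of $K$, assign to $z$ the features of a corresponding training point. Otherwise, assign the weight that (iv) provides for $k_z$. Parts (ii) and (iv) bound the error.

For the converse, the Gram matrix of $K^{1/2}e_1,\dots,K^{1/2}e_N,y$ defines an admissible kernel with $k_z=K^{1/2}y$. The features of the training points do not depend on $y$. Their coordinates therefore span a subspace of the kind that defines $n_K(\varepsilon)$.
\end{proof}

\section{Sharpness of the logarithm on a tree kernel}

We now show that neither (\ref{eq:MS}) nor the factor $\ell^2$ in our choice of $m$ can be reduced. The example is a variant of the critical tree operators of Lifshits \cite{Lif}, and the covering argument follows his method.

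\begin{theorem}
For arbitrarily large $h$, there is a kernel on a finite set, with $N=0$, and an $\varepsilon$ with $b(\varepsilon)\le h$, such that the following holds. Fix $\Lambda\ge1$ and let $h$ be large enough. If $G$ is Gaussian with $m\le c\Lambda^{-2}h\log^2h$ rows, then, with probability at least $0.9$, the mapping (\ref{eq:phi}) is not $\Lambda\varepsilon$-faithful. The same examples attain the order of (\ref{eq:MS}).
\end{theorem}

\begin{proof}
For $J\ge2$ and $1\le j\le J$, put
\[
R=4^J,\qquad p=R^4,\qquad t_j=4^{2J-j},\qquad p_j=p/t_j.
\]
Take a rooted tree of depth $J$ in which each node at level $j-1$ has $2^{p_j}$ children. Level $j$ has at most $2^{2p_j}$ nodes. Let $X$ be the set of leaves, so $|X|\le2^p$. Assign orthonormal vectors $e_v$ to the non-root nodes, write $|v|$ for the level of $v$, and set
\[
\psi(x)=\sum_{v\text{ on the path to }x}\sqrt{t_{|v|}}\,e_v.
\]
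Then $R/2\le\|\psi(x)\|\le R$. We take $\varepsilon=2$ and $h=5p$. Dividing $\psi$ and $\varepsilon$ by $R$ restores the normalization of Section 2.

\emph{The covering bound.} Let $f=\langle y,\psi(\cdot)\rangle$ with $\|y\|\le1$. Mark a node $v$ if the sum of $y_u^2$ over $v$ and its descendants is at least $1/t_{|v|}$. The non-root ancestors of a marked node are marked. Thus the marked set is determined by the set $F$ of marked nodes with no marked child. These nodes have disjoint subtrees, so $\sum_{v\in F}p_{|v|}\le p$. The number of possible sets $F$ is at most
\[
2^{3p}\prod_v(1+2^{-3p_{|v|}})\le2^{3p}\exp\Big(\sum_j2^{-p_j}\Big)\le2^{3p+1}.
\]
If the first unmarked node on a path has level $i$, the unmarked nodes contribute at most $(\sum_{j\ge i}t_j/t_i)^{1/2}\le\sqrt{4/3}$ to $|f|$ at its leaf.

There are at most $\sum_jt_j\le R^2$ marked nodes. We round their coefficients to a $1/(2R)$-net of the unit ball, which has at most $(1+4R)^{R^2}\le2^p$ elements. This changes $f$ by at most $1/2$. Since $\sqrt{4/3}+1/2<2$, we get $b(2)\le4p+1\le h$.

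\emph{The width bound.} The root has $2^{4\sqrt p}$ children. We can therefore choose $R^2+1$ of their subtrees that contain no landmark. Let $\cC_0,\dots,\cC_{R^2}$ be the symmetric convex hulls of the corresponding leaf vectors. They lie in mutually orthogonal subspaces, so
\[
\cS=R^{-2}(\cC_1+\dots+\cC_{R^2})
\]
lies in the unit ball. Within each subtree, always move to the child with the largest Gaussian coordinate. By (F1),
\begin{equation}\label{eq:lower}
w(\cS)=w(\cC_1)\ge c\sum_{j=2}^J\sqrt{t_jp_j}\ge c\sqrt h\,\log h.
\end{equation}
By (F5), the symmetric convex hull of $\psi(X)$ is covered by $2^{Ch}$ balls of constant radius. It contains $\cS$, and $\log R$ is of order $\log h$. Thus (\ref{eq:MS}) is sharp.

\emph{The number of rows.} A leaf $x$ in a chosen subtree has $\phi_S(x)=0$ and $q(x)=\psi(x)$. Its own leaf coordinate separates it from $0$ and from every other residual by at least $\sqrt{t_J}=2^J$. For large $J$ it must be a center, so $\phi(x)=(0,G\psi(x))$ under our isometric identification.

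Choose $v_0\in\cC_0$ with $\|v_0\|=6\Lambda$, which is possible for large $J$. By Markov's inequality, $\|Gv_0\|\le60\Lambda$ with probability at least $0.99$. By (F4), (\ref{eq:lower}), and the bound on $m$, the set $G\cS$ contains the ball of radius $60\Lambda$ with probability at least $0.99$.

On both events, there is $v\in\cS$ with $Gv=Gv_0$. We can write $(v_0-v)/2=\sum_x\lambda_x\psi(x)$ with $\|\lambda\|_1\le1$ and $\sum_x\lambda_x\phi(x)=0$. This vector has norm at least $3\Lambda$, because $v\perp v_0$. Let $f$ be the unit vector in its direction. For every $\theta$,
\[
\sum_x\lambda_x\big(f(x)-\langle\theta,\phi(x)\rangle\big)\ge3\Lambda>\Lambda\varepsilon.
\]
Hence $\phi$ is not $\Lambda\varepsilon$-faithful.
\end{proof}

\section{Conclusions}

We extended the exact feature mapping of \cite{GQ} so that it is accurate on the whole input space. The results have three consequences:
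\begin{enumerate}
\item Distances between test points, kernel means, and all functions of the kernel's space can be handled in explicit coordinates, while kernel values involving a training point remain exact.
\item For every bounded kernel and every training set, the number of added features is within a polylogarithmic factor of the least possible, at the cost of a constant factor in accuracy.
\item If the unit ball of $H$ can be covered by $2^h$ uniform balls of radius $\varepsilon$, then it lies within uniform distance $C\varepsilon$ of a linear space of dimension $Ch\log^2(h+2)$.
\end{enumerate}
Two limitations remain. Our bounds concern dimension, and the number of centers may be exponential in $h$. Also, Section 4 proves that the squared logarithm is necessary for our Gaussian construction when $h$ counts bits. It does not rule out a better construction.

\appendix
\section{Classical facts used in the proofs}

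Facts (F1)--(F4) are standard; see \cite{Ver}. Fact (F5) is the duality theorem of \cite{AMS}. The matrix $G$ has $m$ rows and independent $N(0,1/m)$ entries.

\begin{enumerate}
\item[(F1)] For $P$ vectors of norm at most $1$, $\E\max_i\langle g,v_i\rangle^2\le C\log2P$. If they are orthonormal, $\E\max_i\langle g,v_i\rangle\ge c\sqrt{\log P}$. For a linear map $\Theta$, $w(\Theta\cD)\le\|\Theta\|\,w(\cD)$.
\item[(F2)] (Dudley's inequality.) Suppose that $0\in\Delta$ and that, for each $j\ge0$, $\Delta$ is a union of $P_j$ sets of diameter at most $2^{3-j}$, with $P_0=1$. Then $w(\Delta)\le C\sum_j2^{-j}\sqrt{\log P_j}$.
\item[(F3)] For a fixed $y$ and $0<\delta\le1/2$, the probability that $|\|Gy\|-\|y\||>\delta\|y\|$ is at most $2e^{-c\delta^2m}$. For a bounded set $\cD$, the matrix deviation inequality states that $\E\sup_{d\in\cD}|\|Gd\|-\|d\||\le Cw(\cD)/\sqrt m$.
\item[(F4)] (Dvoretzky--Milman.) Let $\cS$ be a compact, symmetric, convex subset of the unit ball. With probability at least $0.99$, $G\cS$ contains the centered ball of radius $w(\cS)/\sqrt m-C$, provided this number is positive.
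\item[(F5)] There are universal constants $\alpha,\beta\ge1$ with the following property. Let $\cC$ be a symmetric convex body in a Euclidean space with unit ball $B$. If $P$ translates of $\alpha^{-1}\cC^\circ$ cover $B$, then at most $P^\beta$ translates of $B$ are needed to cover $\cC$.
\end{enumerate}

\end{document}
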